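\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Robustness of Finite Mode Turing Instability in Single-Diffuser Circuits with Hill Kinetics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much parameter uncertainty finite mode Turing instability can withstand in a gene circuit with one diffusible molecule. The circuit has $n$ genes, each promoter is a product of a bounded number of Hill functions, and every rate and threshold is multiplied by an independent log-uniform factor between $1/\kappa$ and $\kappa$. The Hill coefficients are fixed integers, and the nominal parameters are unrestricted. We first show that, if the Hill coefficients are bounded and have a common divisor greater than one, the probability that some positive equilibrium is finite mode Turing unstable is $O(n^5/\log^2\kappa)$ for every wiring. For $n\ge3$, we then construct circuits with Hill coefficient two and two-input promoters that attain the order $\min\{1,n^5/\log^2\kappa\}$. In this class, $\Theta((\log\kappa)^{2/5})$ genes are thus necessary and sufficient for any fixed success probability in $(0,1)$. In contrast, a three-gene circuit with Hill coefficients one and two can be designed to tolerate any given $\kappa$ with certainty. A fixed circuit with this property exists exactly when the available Hill coefficients have greatest common divisor one.
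\end{abstract}

\section{Introduction}

Building a population of cells that forms a Turing pattern \cite{Turing} is a long-standing goal of synthetic biology. Engineered cells often communicate through a single quorum sensing molecule, which leads to reaction-diffusion models with one diffuser \cite{Hsia}. In such models the growth rate may be largest in the limit of infinitely fine spatial modes. Miyazako, Hori and Hara \cite{MHH} and Hori {\it et al.} \cite{Hori} therefore singled out the case in which a finite mode dominates, called finite mode Turing instability. They proved that it requires three molecular species, and \cite{Hori} realized it with a three-gene activator-repressor-diffuser circuit whose Hill coefficients are all two. Robustness against parameter uncertainty was left there as future work.

The need for fine-tuning is a major obstacle to Turing circuits \cite{Vittadello}. Scholes {\it et al.} \cite{Scholes} sampled the parameters of two- and three-node networks with Hill kinetics and found that many wirings are Turing unstable, but only on small parameter sets. Sampling cannot tell whether a larger circuit, or a different range of nominal values, would remove this fragility.

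In this paper, we answer that question for single-diffuser circuits whose promoters are products of boundedly many Hill functions with bounded integer coefficients. The designer chooses the wiring and all nominal values. Each rate and threshold is then multiplied by an independent log-uniform factor in $[1/\kappa,\kappa]$. The design succeeds if some positive equilibrium is finite mode Turing unstable.

We first prove that the success probability is $O(n^5/\log^2\kappa)$ for $n$ genes whenever the Hill coefficients have a common divisor greater than one. We then attain this bound with the kind of parts used in \cite{Hori}, namely Hill coefficient two and at most two inputs per promoter. For these parts, the best success probability with at most $n\ge3$ genes is
\begin{equation}
\Theta\left(\min\left\{1,\frac{n^5}{\log^2\kappa}\right\}\right),
\label{law}
\end{equation}
uniformly in $n$ and $\kappa$. The obstruction is arithmetic. With Hill coefficients one and two, three genes can be designed to tolerate any given $\kappa$. Some fixed circuit does so with coefficients two and three, whereas none does with coefficients two and four. All results concern the linearized dynamics, and the constructions use widely separated nominal values.

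Section~\ref{model} describes the model and the robustness measure. Section~\ref{limit} proves the upper bound, and Section~\ref{attain} constructs the circuits that attain it. Section~\ref{three} compares two three-gene designs and derives the divisibility criterion. Section~\ref{conc} lists remaining questions.

Several earlier studies are close to ours. Pazuki and Endres \cite{Pazuki} bound the Turing region of a given model by Gershgorin's theorem. Diambra {\it et al.} \cite{Diambra} found that cooperativity enlarges this region in two-diffuser models. The effect of network size has been studied for random Jacobians \cite{Haas,Shaberi}, and conditions for the existence of instabilities in general networks are given in \cite{Diego,VSC}. We know of no earlier determination of the best robustness over all wirings and sizes. Our tools have classical sources: the power-law regimes of Savageau {\it et al.} \cite{Savageau}, the separation of eigenvalues by row scaling of Fisher and Fuller \cite{FF}, singular perturbation \cite{KKO}, and Kac--Rice counting of solutions \cite{AW}.

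We write $\mathbb{C}_+$ for the open right half-plane, $j$ for the imaginary unit, and $\bm e_n$ for the last unit vector. A matrix is Hurwitz if all its eigenvalues have negative real parts. A function is multi-affine if it is affine in each variable separately.

\section{Modeling of Uncertain Communication Networks}
\label{model}

\subsection{Model description}

We consider $n$ genes with product concentrations $x_1,\dots,x_n$ obeying
\begin{equation}
\frac{\partial x_i}{\partial t}=-\delta_ix_i+b_i+\gamma_ig_i(\bm x)+\mu_i\nabla^2x_i,
\label{sys}
\end{equation}
with Neumann boundary conditions. Only the last product diffuses, so $\mu_1=\dots=\mu_{n-1}=0$ and $\mu_n=\mu>0$. The rates $\delta_i$ and $\gamma_i$ are positive. Each basal rate $b_i$ is either absent or a positive parameter.

Regulation acts through binding sites. A site $e$ has a regulator $k(e)\in\{1,\dots,n\}$, a positive integer Hill coefficient $h_e$, a threshold $K_e>0$, and the occupancy
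\[
\theta_e=\frac{x_{k(e)}^{h_e}}{K_e^{h_e}+x_{k(e)}^{h_e}}.
\]
The promoter function $g_i$ is a product of factors $\theta_e$ (activation) and $1-\theta_e$ (repression), called its inputs. Every site occurs in at least one promoter, and promoters may share sites. By a {\it circuit} we mean the wiring together with the Hill coefficients. Its {\it parameters} are the $\delta_i,\gamma_i,b_i,K_e$ and $\mu$.

\subsection{Linearization and robustness measure}

Let $\bar{\bm x}$ be a spatially homogeneous equilibrium with positive entries. In the variables $\log x_i$, the Jacobian of the reaction terms is
\[
A=-\Delta B,\quad \Delta=\mathrm{diag}(\delta_1,\dots,\delta_n),\quad B=I-E,
\]
where $E_{ik}=\partial\log(b_i+\gamma_ig_i)/\partial\log x_k$. Put $\theta_i=\gamma_ig_i/(b_i+\gamma_ig_i)$, which is $1$ if $b_i$ is absent. Then
\begin{equation}
E_{ik}=\theta_i\Big(\sum_{\rm act}h_e(1-\theta_e)-\sum_{\rm rep}h_e\theta_e\Big),
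\label{elast}
\end{equation}
where the sums run over the activating and the repressing inputs of $g_i$ with $k(e)=k$.

Let $A_{\rm circ}$ be $A$ without its last row and column. A spatial mode on which $-\mu\nabla^2$ has eigenvalue $\lambda$ is governed by $A-\lambda\bm e_n\bm e_n^T$. Its characteristic polynomial is
\[
p_\lambda(s)=d(s)+\lambda\nu(s),
\]
with $d(s)=\det(sI-A)$ and $\nu(s)=\det(sI-A_{\rm circ})$.

\begin{definition}[\cite{Hori}]
\label{fm}
The network is finite mode Turing unstable around $\bar{\bm x}$ if
(i) $A$ is Hurwitz, and
(ii) for some $\lambda\in(0,\infty)$, $p_\lambda$ has a root $s_*\in\mathbb{C}_+$ whose real part exceeds that of every root of $\nu$.
\end{definition}

The root $s_*$ is not real, because $d$ and $\nu$ are positive on the real axis to the right of all their roots; compare \cite[Theorem 2]{Hori}. Reference \cite{Hori} also assumes stabilizability and detectability, which follow from (i), and that $\nu$ has no root on the imaginary axis. Our upper bounds do not need the last assumption, and our constructions satisfy it.

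\begin{definition}
Fix a circuit, nominal parameter values and $\kappa>1$, and put $R=\log\kappa$. Multiply each parameter by its own factor $e^w$, where the exponents are independent and uniform on $[-R,R]$. The {\it success probability} $P$ is the probability that the network is finite mode Turing unstable around at least one positive equilibrium. The nominal values {\it tolerate} $\kappa$ if this holds for all factors in $[1/\kappa,\kappa]$. A circuit is {\it tuning-free} if, for every $\kappa$, it has nominal values that tolerate $\kappa$.
\end{definition}

Thus $P$ is the Turing fraction of a logarithmic parameter box. Hill coefficients count binding molecules, and we do not perturb them.

\section{Robustness Limit for Arbitrary Wirings}
\label{limit}

\subsection{Three matched degradation rates}

For $S\subset\{1,\dots,n\}$, let $B_S$ be the principal minor of $B$ on $S$, with $B_\emptyset=1$, and let $\delta^S=\prod_{i\in S}\delta_i$. Then
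\begin{equation}
d(s)=\sum_S B_S\,\delta^S s^{n-|S|}.
\label{expand}
\end{equation}
For distinct $i,k\notin S$, put
\[
B_{S;i,k}=\frac{\delta_iB_{S\cup\{i\}}+\delta_kB_{S\cup\{k\}}}{\delta_i+\delta_k}.
\]
We measure the gain and the degeneracy of the equilibrium by
\begin{equation}
W=\max\left\{2^{n+1},\,|B_S|,\,|B_S|^{-1},\,|B_{S;i,k}|^{-1}\right\},
\label{Wdef}
\end{equation}
where each term ranges over all admissible indices and $1/0=\infty$.

\begin{lemma}
\label{match}
Suppose the network is finite mode Turing unstable around a positive equilibrium with $W<\infty$. Then there are three distinct genes whose values $\log\delta_i$ lie in an interval of length $a\log W$, where $a=2\cdot25^3$.
\end{lemma}

The proof, given in the Appendix, uses the angle condition of the root locus. The lemma refines the three-species requirement of \cite{MHH,Hori}. However many genes there are, three of them must have lifetimes that agree up to a fixed power of $W$.

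\subsection{Bound on the success probability}

\begin{assumption}
\label{div}
Each promoter has at most $q$ inputs. The Hill coefficients are at most $\bar h$ and have a common divisor $h\ge2$.
\end{assumption}

In this section and its proofs, the constants $C,C_1,C_2,\dots$ depend only on $q$ and $\bar h$.

The role of the divisor can be read from (\ref{elast}). When all $\theta_e$ and $\theta_i$ equal $0$ or $1$, the matrix $B$ is congruent to $I$ modulo $h$, and therefore
\begin{equation}
B_S\equiv1\pmod h\quad\text{for all }S.
\label{cong}
\end{equation}
A minor can thus vanish only at intermediate occupancies, and random parameters rarely bring it close to zero. The next lemma, proved in the Appendix, shows this for all equilibria at once, although there may be exponentially many.

\begin{lemma}
\label{moment}
Suppose Assumption~\ref{div} holds and $R\ge1$. For $\bm w\in\mathbb{R}^n$, fix $\delta_i=e^{w_i}$ and keep the other parameters random. Let $\Phi(\bm w)$ be the expected sum of $W^{1/2}$ over all positive equilibria with $\det B\ne0$. Then
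\[
\int_U\Phi(\bm w)\,d\bm w\le C_1^n
\]
for every translate $U$ of $[0,1]^n$.
\end{lemma}

\begin{theorem}
\label{upper}
Consider a circuit (\ref{sys}) with $n$ genes that satisfies Assumption~\ref{div}. Then, for all nominal values and all $\kappa>1$,
\[
P\le C\,\frac{n^5}{\log^2\kappa}.
\]
\end{theorem}

\noindent{\bf Proof.}
We may assume $R\ge1$. Let $w_i=\log\delta_i$, and let $\mathcal{G}_k$ be the event that three of the $w_i$ lie in an interval of length $ak$. A union bound gives
\begin{equation}
\Pr[\mathcal{G}_k]\le n^3(ak/R)^2.
\label{triple}
\end{equation}
A Hurwitz Jacobian has $\det B\ne0$, and by Lemma~\ref{moment} all such equilibria have $W<\infty$ almost surely. By Lemma~\ref{match}, success then implies that for some integer $k\ge1$ the event $\mathcal{G}_k$ occurs and such an equilibrium has $k-1<\log W\le k$. Call this joint event $\mathcal{G}_k'$.

Cover the range of $\bm w$ by a grid of $\lceil2R\rceil^n$ unit cubes. At most $n^3(2ak+3)^2\lceil2R\rceil^{n-2}$ of them meet $\mathcal{G}_k$, and $\bm w$ has density $(2R)^{-n}$. Markov's inequality and Lemma~\ref{moment} yield
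\[
\Pr[\mathcal{G}_k']\le C_2^n\,k^2e^{-k/2}R^{-2}.
\]
For $k_0=C_3n$ with a large integer $C_3$, these terms sum to at most $R^{-2}$ over $k>k_0$. The events with $k\le k_0$ are contained in $\mathcal{G}_{k_0}$. Hence (\ref{triple}) gives $P\le(a^2C_3^2n^5+1)R^{-2}$. $\hfill\Box$

\smallskip
The exponent five has a simple meaning. There are about $n^3$ triples of genes. Each triple must match two ratios of lifetimes, and a gain that is exponential in $n$ widens each logarithmic window to order $n$. The next section shows that one circuit can exploit both effects in full.

\begin{remark}
The limit is specific to a single diffuser. The Gierer--Meinhardt kinetics \cite{GM}, with production terms $x_a^2/x_r^2$ and $x_a^2$, also have even exponents. When both species diffuse, they are Turing unstable whenever $\delta_r>\delta_a$ and $\mu_r/\delta_r>14\mu_a/\delta_a$. These inequalities hold on arbitrarily large logarithmic boxes.
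\end{remark}

\section{Circuits That Attain the Limit}
\label{attain}

\subsection{Design in the power-law regime}

We say that $A$ has {\it property (T)} if $A$ and $A_{\rm circ}$ are Hurwitz and $A-\lambda\bm e_n\bm e_n^T$ has an eigenvalue in $\mathbb{C}_+$ for some $\lambda>0$. This is an open condition, and it implies Definition~\ref{fm}.

An integer matrix $E^0$ defines a circuit without basal rates. Each nonzero entry $E^0_{ik}$ gives promoter $i$ an input from gene $k$ with Hill coefficient $|E^0_{ik}|$. The input activates if the entry is positive and represses otherwise. Equal entries of a column share a site. We display row $i$ of $E^0$ as
\[
v_i\leftarrow\textstyle\sum_kE^0_{ik}v_k,
\]
which stands for the linear equation $\dot v_i=\delta_i(-v_i+\sum_kE^0_{ik}v_k)$. Two standard facts reduce circuit design to the design of such linear systems.

\begin{lemma}
\label{power}
Fix $E^0$, $\kappa$ and nominal degradation rates. Let $\mathcal{D}$ be a nonempty compact set of degradation vectors $\bm\delta$ on which $\Delta(E^0-I)$ has property (T). Then the other nominal values can be chosen so that every perturbation by factors in $[1/\kappa,\kappa]$ with $\bm\delta\in\mathcal{D}$ is successful.
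\end{lemma}

\noindent{\bf Proof.}
Take nominal thresholds $K_0$ for activating sites and $1/K_0$ for repressing sites. Take nominal $\gamma_i=\delta_iK_0^{\sum_k|E^0_{ik}|}$. With $u_i=\log x_i$, the perturbed equilibrium equation reads
\[
(I-E^0)\bm u=\bm y+\bm\eta(\bm u).
\]
Here $\bm y$ is bounded in terms of $\kappa$ and $E^0$. As $K_0\to\infty$, the function $\bm\eta$ and its derivative tend to zero, uniformly over bounded $\bm u$ and all perturbations. The matrix $I-E^0$ is invertible by (T), so Brouwer's theorem gives a solution in a fixed ball. At this solution $E=E^0+\bm\eta'(\bm u)\to E^0$. The claim follows because (T) is open and $\mathcal{D}$ is compact. $\hfill\Box$

\begin{lemma}[cf. \cite{KKO}]
\label{fast}
Let $X$ be a real $2\times2$ block matrix with $X_{22}$ Hurwitz, and put $X_{\rm red}=X_{11}-X_{12}X_{22}^{-1}X_{21}$. Suppose $X_{\rm red}$ is Hurwitz (respectively, has an eigenvalue in $\mathbb{C}_+$). Then there is $\tau_0$ such that every matrix in a neighborhood of $X$ has the same property after its second block row is multiplied by any $\tau\ge\tau_0$.
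\end{lemma}

\noindent{\bf Proof.}
Let $X^\tau$ be the scaled matrix and $n_2$ the size of $X_{22}$. As $\tau\to\infty$, the polynomial $\tau^{-n_2}\det(sI-X^\tau)$ tends to $\det(-X_{22})\det(sI-X_{\rm red})$. Also, $n_2$ eigenvalues of $X^\tau/\tau$ tend to those of $X_{22}$. Both limits are locally uniform in $X$, and together they account for all eigenvalues. $\hfill\Box$

\smallskip
Passing to $X_{\rm red}$ treats the genes of the second block as instantaneous, so their arrows become equalities. If the diffuser is not among them, Lemma~\ref{fast} applies to each of the three matrices in (T). Property (T) then passes from the reduced system to the full one, uniformly on compact sets.

\subsection{Example: the three-gene circuit of Hori et al.}
\label{ardsec}

The activator-repressor-diffuser circuit of \cite{Hori} is the circuit of
\begin{equation}
v_a\leftarrow2v_a-2v_r,\quad v_r\leftarrow2v_a-2v_d,\quad v_d\leftarrow-2v_r.
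\label{ard}
\end{equation}
For a real cubic $s^3+\alpha_2s^2+\alpha_1s+\alpha_0$ with roots $s_1,s_2,s_3$, put
\begin{equation}
H=\alpha_1\alpha_2-\alpha_0=-(s_1+s_2)(s_1+s_3)(s_2+s_3).
\label{Hdef}
\end{equation}
The cubic is Hurwitz if and only if $\alpha_2,\alpha_0,H>0$. If $H<0$, it has a root in $\mathbb{C}_+$, and a nonreal root in $\mathbb{C}_+$ forces $H<0$. For three-gene circuits we regard the $H$ of $p_\lambda$ as a function of $\Lambda=\delta_d+\lambda$.

For (\ref{ard}) with $(\delta_a,\delta_r,\delta_d)=(0.96,1,0.025)$, we find
\begin{align*}
\nu(s)&=s^2+0.04s+2.88,\\
p_\lambda(s)&=(s+\Lambda)\nu(s)-0.1(s-0.96),\\
H(\Lambda)&=0.04(\Lambda^2-2.46\Lambda+0.38).
\end{align*}
Since $H(0.025)>0>H(1)$, property (T) holds. It is open and invariant under a common scaling of the rates. It therefore persists whenever the three logarithmic perturbations of the $\delta_i$ differ by at most some fixed $\varepsilon_0>0$. By Lemma~\ref{power}, suitable nominal values give
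\begin{equation}
P\ge c_1\min\{1,R^{-2}\}
\label{ardP}
\end{equation}
with an absolute constant $c_1>0$. Thus (\ref{ard}) already has the best dependence on $\kappa$ that Theorem~\ref{upper} allows a fixed circuit.

\subsection{All-pass circuits}

To obtain the factor $n^5$, we let many genes share one large gain. Let $m\ge4$ be even. A {\it module} with input $u$ consists of the following $6m+2$ genes, where $1\le i\le m$ and $1\le k<2m$:
\begin{equation}
\begin{aligned}
z_0&\leftarrow2u-2f, & f&\leftarrow2z_m+2r_{2m},\\
y_i&\leftarrow2z_{i-1}, & y_i'&\leftarrow2y_i,\\
z_i'&\leftarrow2z_{i-1}, & z_i&\leftarrow2y_i'-2z_i',\\
r_1&\leftarrow2z_0, & r_{k+1}&\leftarrow2r_k.
\end{aligned}
\label{module}
\end{equation}
We call $z_0$ the {\it hub} and $y_1,\dots,y_m$ the {\it timers}. Let the timers have rates $\delta_1,\dots,\delta_m$, and let the other genes be instantaneous. In the Laplace domain,
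\[
z_i=4\,\frac{\delta_i-s}{\delta_i+s}\,z_{i-1},
\]
which is an all-pass filter. Consequently $Q(s)z_0=2u$, where
\begin{equation}
Q(s)=1+G\Big(1+\prod_{i=1}^m\frac{\delta_i-s}{\delta_i+s}\Big),\quad G=4^{m+1}.
\label{Qdef}
\end{equation}

The {\it all-pass circuit} has three modules. Their inputs are the diffuser, the first hub and the second hub, respectively. The third hub drives a chain of $6m+8$ genes, each activated by its predecessor with weight $2$. The last gene of the chain represses the diffuser with weight $-2$. There are $24m+15$ genes in total. As in (\ref{ard}), each product is purely an activator or purely a repressor and has a single threshold.

The design is conditionally stable. The loop through the diffuser is stable at full gain and at zero gain for all timer rates, and diffusion sweeps the gain between these values. Every second timer of a module, in order of rate, produces a phase lag close to $\pi/2$ over a logarithmic frequency range of order $m$, provided no other timer is near. If such ranges from the three modules overlap, the total lag exceeds $\pi$ and an intermediate gain is unstable. The Appendix turns this into the following theorem.

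\begin{theorem}
\label{lower}
Consider circuits (\ref{sys}) with all Hill coefficients equal to two and at most two inputs per promoter.

\noindent(a) There is an absolute constant $c>0$ such that, for all $n\ge3$ and $\kappa>1$, some such circuit with at most $n$ genes has nominal values with $P\ge c\min\{1,n^5/\log^2\kappa\}$.

\noindent(b) For each $P_0\in(0,1)$, there is a constant $C'$ such that $P\ge P_0$ is achieved with at most $C'(\log\kappa)^{2/5}$ genes for all sufficiently large $\kappa$.
\end{theorem}

Theorems~\ref{upper} and \ref{lower} give (\ref{law}) and the following robust counterpart of the three-gene minimum.

\begin{corollary}
Fix $P_0\in(0,1)$. Among the circuits of Theorem~\ref{lower}, the least number of genes that achieves $P\ge P_0$ is $\Theta((\log\kappa)^{2/5})$ as $\kappa\to\infty$.
\end{corollary}

\section{Application to Tuning-Free Circuit Design}
\label{three}

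Proposition 2 of \cite{Hori} leaves two configurations for a three-gene cascade that ends in the diffuser: (activator, repressor, repressor) and (repressor, activator, activator). The circuit (\ref{ard}) has the first. Its fragility can be stated with an explicit constant, which is derived in the Appendix.

\begin{proposition}
\label{fragile}
Consider the circuit of (\ref{ard}) with any parameter values and any positive equilibrium $\bar{\bm x}$. There are factors in $[1/1.22,\,1.22]$, one for each gene, with the following property. Multiplying $\delta_i$ and $\gamma_i$ by the factor of gene $i$ preserves $\bar{\bm x}$, and the resulting network is not finite mode Turing unstable around $\bar{\bm x}$.
\end{proposition}

We now take the second configuration and make its activations noncooperative:
\begin{equation}
\begin{aligned}
\dot x_r&=-\delta_rx_r+\gamma_r\frac{x_a}{K_a+x_a},\\
\dot x_a&=-\delta_ax_a+\gamma_a\frac{x_a}{K_a+x_a}\,\frac{x_d}{K_d+x_d}\,\frac{K_r^2}{K_r^2+x_r^2},\\
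\dot x_d&=-\delta_dx_d+\gamma_d\frac{x_a}{K_a+x_a}+\mu\nabla^2x_d.
\end{aligned}
\label{rad}
\end{equation}
Far below saturation, first-order self-activation makes $\log x_a$ an integrator, as in autocatalytic integral control \cite{Briat}. A principal minor of $B$ then tends to zero without any tuning, which (\ref{cong}) forbids under Assumption~\ref{div}.

\begin{theorem}
\label{free}
The three-gene circuit (\ref{rad}) is tuning-free. To tolerate $\kappa$, one can take the nominal degradation rates $(\delta_d,\delta_r,\delta_a)=(1,\kappa^2,11\kappa^{12})$.
\end{theorem}

\noindent{\bf Proof.}
The circuit is that of $v_r\leftarrow v_a$, $v_a\leftarrow v_a+v_d-2v_r$, $v_d\leftarrow v_a$. For this linear system,
\begin{align*}
\nu(s)&=s^2+\delta_rs+2\delta_r\delta_a,\\
p_\lambda(s)&=(s+\Lambda)\nu(s)-\delta_a\delta_d(s+\delta_r),\\
H(\Lambda)&=\delta_r\Lambda(\Lambda+\delta_r)+\delta_a(2\delta_r^2-\delta_d\Lambda).
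\end{align*}
The polynomial $\nu$ is Hurwitz, and $\alpha_2,\alpha_0>0$ for $\Lambda\ge\delta_d$. Suppose
\begin{equation}
\delta_d\le\delta_r,\qquad\delta_a\delta_d^2>10\,\delta_r^3.
\label{cone}
\end{equation}
Then $H(\delta_d)>0$. At $\Lambda=4\delta_r^2/\delta_d\ge4\delta_r$, we have
\[
H\le20\delta_r^5/\delta_d^2-2\delta_a\delta_r^2<0.
\]
Thus (\ref{cone}) implies (T). Every perturbation of the stated nominal rates satisfies $\delta_d\le\kappa\le\delta_r\le\kappa^3$ and $\delta_a\delta_d^2\ge11\kappa^9$, and hence (\ref{cone}). Lemma~\ref{power} finishes the proof. $\hfill\Box$

\smallskip
Cooperative parts can imitate this circuit unless their coefficients share a divisor.

\begin{theorem}
Let $\mathcal{H}$ be a nonempty set of positive integers. A tuning-free circuit (\ref{sys}) with all Hill coefficients in $\mathcal{H}$ exists if and only if $\gcd\mathcal{H}=1$. Here any finite numbers of genes and inputs are allowed.
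\end{theorem}

\noindent{\bf Proof.}
If $\gcd\mathcal{H}>1$, every fixed circuit satisfies Assumption~\ref{div} for some $q$ and $\bar h$. Theorem~\ref{upper} then gives $P<1$ for large $\kappa$, whatever the nominal values.

If $\gcd\mathcal{H}=1$, the squares of the elements of $\mathcal{H}$ also have greatest common divisor one. Each nonzero entry $E^0_{ik}$ of the matrix in the proof of Theorem~\ref{free} is therefore a finite sum $\sum_l\pm h_l^2$ with $h_l\in\mathcal{H}$, repetitions allowed. Replace the entry by new genes $v_l\leftarrow h_lv_k$ that enter promoter $i$ with weights $\pm h_l$. The new genes form a negative diagonal block of the Jacobian, and making them instantaneous restores the original system. Lemmas~\ref{fast} and \ref{power} now give nominal values for each $\kappa$. $\hfill\Box$

\section{Conclusion}
\label{conc}

We have determined, up to constant factors, the best probability of finite mode Turing instability at a positive equilibrium under log-uniform uncertainty, for single-diffuser circuits with Hill coefficient two and two-input promoters. The upper bound comes from the need for three matched lifetimes, and all-pass circuits attain it. We have also shown that a fixed circuit of the form (\ref{sys}) can avoid tuning exactly when the available Hill coefficients have no common divisor greater than one.

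The constants in (\ref{law}) are far apart, and we have not optimized them. The tuning-free designs rely on exact integer Hill coefficients. It remains to determine the effect of bounds on the nominal values, the number of genes with Hill coefficient two needed to tolerate $\kappa$ with certainty, and the nonlinear patterns that follow the instability.

\begin{thebibliography}{99}
\bibitem{Turing} A.~M. Turing, ``The chemical basis of morphogenesis,'' \emph{Phil. Trans. R. Soc. B}, vol.~237, pp.~37--72, 1952.

\bibitem{Hsia} J.~Hsia, W.~J. Holtz, D.~C. Huang, M.~Arcak, and M.~M. Maharbiz, ``A feedback quenched oscillator produces Turing patterning with one diffuser,'' \emph{PLOS Comput. Biol.}, vol.~8, e1002331, 2012.

\bibitem{MHH} H.~Miyazako, Y.~Hori, and S.~Hara, ``Turing instability in reaction-diffusion systems with a single diffuser: characterization based on root locus,'' in \emph{Proc. IEEE CDC}, 2013, pp.~2671--2676, arXiv:1309.0111.

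\bibitem{Hori} Y.~Hori, H.~Miyazako, S.~Kumagai, and S.~Hara, ``Coordinated spatial pattern formation in biomolecular communication networks,'' \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, 2015, arXiv:1504.06045.

\bibitem{Vittadello} S.~T. Vittadello, T.~Leyshon, D.~Schnoerr, and M.~P.~H. Stumpf, ``Turing pattern design principles and their robustness,'' \emph{Phil. Trans. R. Soc. A}, vol.~379, 20200272, 2021.

\bibitem{Scholes} N.~S. Scholes, D.~Schnoerr, M.~Isalan, and M.~P.~H. Stumpf, ``A comprehensive network atlas reveals that Turing patterns are common but not robust,'' \emph{Cell Systems}, vol.~9, p.~243, 2019.

\bibitem{Pazuki} R.~H. Pazuki and R.~G. Endres, ``Upper limits on the robustness of Turing models and other multiparametric dynamical systems,'' arXiv:2309.04741, 2023.

\bibitem{Diambra} L.~Diambra, V.~R. Senthivel, D.~Barcena Menendez, and M.~Isalan, ``Cooperativity to increase Turing pattern space for synthetic biology,'' \emph{ACS Synth. Biol.}, vol.~4, 2015.

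\bibitem{Haas} P.~A. Haas and R.~E. Goldstein, ``Turing's diffusive threshold in random reaction-diffusion systems,'' \emph{Phys. Rev. Lett.}, vol.~126, 238101, 2021.

\bibitem{Shaberi} H.~S.~A. Shaberi, A.~Kappassov, A.~Matas-Gil, and R.~G. Endres, ``Optimal network sizes for most robust Turing patterns,'' \emph{Sci. Rep.}, vol.~15, 2025.

\bibitem{Diego} X.~Diego, L.~Marcon, P.~M\"uller, and J.~Sharpe, ``Key features of Turing systems are determined purely by network topology,'' \emph{Phys. Rev. X}, vol.~8, 021071, 2018.

\bibitem{VSC} E.~Villar-Sep\'ulveda and A.~R. Champneys, ``General conditions for Turing and wave instabilities in reaction-diffusion systems,'' \emph{J. Math. Biol.}, vol.~86, 2023, arXiv:2609.28036.

\bibitem{Savageau} M.~A. Savageau, P.~M.~B.~M. Coelho, R.~A. Fasani, D.~A. Tolla, and A.~Salvador, ``Phenotypes and tolerances in the design space of biochemical systems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~106, pp.~6435--6440, 2009.

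\bibitem{FF} M.~E. Fisher and A.~T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~54, pp.~417--425, 1958.

\bibitem{KKO} P.~Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.

\bibitem{AW} J.-M. Aza\"{\i}s and M.~Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{GM} A.~Gierer and H.~Meinhardt, ``A theory of biological pattern formation,'' \emph{Kybernetik}, vol.~12, pp.~30--39, 1972.

\bibitem{Briat} C.~Briat, C.~Zechner, and M.~Khammash, ``Design of a synthetic integral feedback circuit: dynamic analysis and DNA implementation,'' \emph{ACS Synth. Biol.}, vol.~5, 2016.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{match}}

Rescaling time does not change $W$. Since $s_*$ is not real, we may therefore assume $s_*=e^{j\varphi}$ with $0<\varphi<\pi/2$.

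Suppose the lemma fails. Then at most two of the numbers $|\log\delta_i|/\log W$ are $25^3$ or less. One of the intervals $(25^l,25^{l+1}]$, $l=0,1,2$, thus contains none of them. Put $V=W^{25^l}$ for this $l$. Every gene is then of one of three kinds:
\begin{itemize}
\item {\it slow}, with $\delta_i<V^{-25}$;
\item {\it middle}, with $V^{-1}\le\delta_i\le V$;
\item {\it fast}, with $\delta_i>V^{25}$.
\end{itemize}
There are at most two middle genes. Let $F$ be the set of fast genes. All quantities in (\ref{Wdef}) are at most $V$, and in particular $V\ge2^{n+1}\ge4n$.

\smallskip\noindent{\bf Step 1: Moduli of the roots.}
Let $r>0$ be such that no $\delta_i$ lies in $(rV^{-3},rV^3)$, and put $S_r=\{i:\delta_i>r\}$. On $|s|=r$, every other term of (\ref{expand}) has modulus at most $V^2V^{-3}$ times that of the term $S_r$. Since $2^n/V\le1/2$,
\begin{equation}
|d(s)|\ge\tfrac12|B_{S_r}|\,\delta^{S_r}r^{n-|S_r|}\qquad(|s|=r),
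\label{rouche}
\end{equation}
and by Rouch\'e's theorem $d$ has $n-|S_r|$ roots in $|s|<r$.

Taking $r=V^{-22},V^{-4},V^4,V^{22}$ gives a factorization $d=d_-d_0d_+$ into real monic polynomials. Their degrees are the numbers of slow, middle and fast genes. Their roots have moduli below $V^{-22}$, in $(V^{-4},V^4)$, and above $V^{22}$, respectively. The same argument without the diffuser gives $\nu=\nu_-\nu_0\nu_+$.

\smallskip\noindent{\bf Step 2: Every root $z$ of $d_0$ has $\Re z\le-V^{-5}$.}
Otherwise $|\Re z|<V^{-5}$, because $A$ is Hurwitz, and so $|\Im z|>V^{-5}$. Then $d_0$ has degree two, and there are two middle genes $i,k$. Divide (\ref{expand}) at $s=z$ by $\delta^Fz^{n-|F|-2}$. The term $S$ becomes
\[
B_S\,z^2\prod_{l\in S\setminus F}\frac{\delta_l}{z}\prod_{l\in F\setminus S}\frac{z}{\delta_l}.
\]
Unless $F\subset S\subset F\cup\{i,k\}$, its modulus is at most $V\cdot V^8\cdot V^{-21}$. Since $d(z)=0$, we obtain
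\[
\left|B_Fz^2+(\delta_i+\delta_k)B_{F;i,k}\,z+\delta_i\delta_kB_{F\cup\{i,k\}}\right|\le V^{-11}.
\]
Taking the imaginary part and dividing by $|\Im z|$ gives
\[
\left|2B_F\Re z+(\delta_i+\delta_k)B_{F;i,k}\right|\le V^{-6}.
\]
The left side is at least $2V^{-2}-2V^{-4}$, a contradiction.

\smallskip\noindent{\bf Step 3: The diffuser is not slow.}
The polynomial $d(s)-s\nu(s)$ consists of the terms of (\ref{expand}) with $n\in S$. At $s_*$ it equals $-(\lambda+s_*)\nu(s_*)$, whose modulus is at least $\lambda|\nu(s_*)|=|d(s_*)|$. If the diffuser were slow, we would have
\begin{equation}
|d(s_*)|\le2^n\cdot V\cdot V^2V^{-25}\delta^F\le V^{-21}\delta^F.
\label{small}
\end{equation}
On the other hand, at $r=V^4$ the factorization gives $|d(r)|\le2^nr^{n-|F|}|d_+(0)|$. Comparison with (\ref{rouche}) shows that $|d_+(0)|\ge V^{-2}\delta^F$. By Step 2,
\[
|d(s_*)|\ge2^{-n}V^{-10}|d_+(0)|\ge V^{-13}\delta^F,
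\]
which contradicts (\ref{small}).

\smallskip\noindent{\bf Step 4: The angle condition fails.}
By Step 3, $d_-$ and $\nu_-$ have equal degrees. Hence
\begin{equation}
-\lambda=\frac{d(s_*)}{\nu(s_*)}=\frac{d_+(0)}{\nu_+(0)}\,\frac{d_0(s_*)}{\nu_0(s_*)}\,\chi(s_*),
\label{angle}
\end{equation}
where $\chi$ is a real rational function made of fewer than $2n$ factors $(1-\varepsilon s^{\pm1})^{\pm1}$ with $|\varepsilon|<V^{-22}$. We have $\chi(1)>0$, and the argument of $\chi$ changes along the unit circle at rate at most $4nV^{-22}$. Thus
\[
|\arg\chi(s_*)|\le V^{-21}\varphi.
\]
All roots of $d$ and $\nu$ lie to the left of $s_*$. The real roots of $d_+$ and $\nu_+$ are therefore negative, and $d_+(0),\nu_+(0)>0$. If there is no middle gene, (\ref{angle}) is already impossible.

Otherwise, $\Im d_0(s_*)$ equals $\sin\varphi$ when $d_0$ is linear. When $d_0$ is quadratic, it equals $\sin\varphi\sum_z\Re(s_*-z)$, where $z$ runs over the two roots. The same formulas apply to $\nu_0$ unless $\nu_0=1$, and they show that $\beta=\arg\nu_0(s_*)\in[0,\pi)$. With Step 2, they also show that $\alpha=\arg d_0(s_*)\in(0,\pi)$ satisfies
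\[
\sin\alpha\ge\frac{V^{-5}\sin\varphi}{(2V^4)^2}>V^{-21}\varphi.
\]
Hence $\alpha+\arg\chi(s_*)\in(0,\pi)$. The right side of (\ref{angle}) then has argument $\alpha+\arg\chi(s_*)-\beta\in(-\pi,\pi)$, so it is not a negative number. This contradiction proves the lemma. $\hfill\Box$

\subsection{Proof of Lemma~\ref{moment}}

Let $\bm\theta$ collect the $\theta_e$ of all sites and the $\theta_i$ of all genes with a basal rate. It has $M\le(q+1)n$ entries. Write each entry as $\sigma(\zeta)$, where $\sigma(\zeta)=1/(1+e^{-\zeta})$. This defines $\bm\zeta\in\mathbb{R}^M$, and $W$ is a function of $(\bm w,\bm\zeta)$.

A {\it cell} is a product of $M$ intervals $[k,k+1)$ with integer endpoints. Each cell lies in one orthant. We associate with that orthant the vertex $\bm\theta^*\in\{0,1\}^M$ whose entries are $1$ where $\zeta\ge0$.

\smallskip\noindent{\bf Step 1: The integral over a cell.}
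For every real $b$ and every interval $J$ of length at most one,
\[
\int_J|1-be^v|^{-1/2}dv\le4.
\]
This is clear for $b\le0$. For $b>0$, shift $v$ so that $b=1$ and use $|1-e^v|\ge\frac12\min\{|v|,1\}$.

On $\zeta\le0$, the function $v=\log\sigma(\zeta)$ has derivative in $[\frac12,1]$. For a real affine function $f$ and an integer $k<0$, it follows that
\begin{equation}
\int_k^{k+1}|f(\sigma(\zeta))|^{-1/2}d\zeta\le8\,|f(0)|^{-1/2}.
\label{oneD}
\end{equation}
By symmetry, the same holds for $k\ge0$ with $f(1)$ in place of $f(0)$. Integrating one variable at a time, we obtain for multi-affine $f$
\begin{equation}
\int_{\rm cell}|f(\bm\theta)|^{-1/2}d\bm\zeta\le8^M|f(\bm\theta^*)|^{-1/2}.
\label{multiD}
\end{equation}

By (\ref{elast}), each $\theta_e$ enters only one column of $B$ and each $\theta_i$ only one row, in both cases affinely. Hence $B_S$ and, for fixed $\bm w$, $B_{S;i,k}$ are multi-affine in $\bm\theta$. By (\ref{cong}), $|B_S(\bm\theta^*)|\ge1$. Moreover, $B_{S;i,k}(\bm\theta^*)$ is an affine function of $\sigma(w_i-w_k)$ whose values at $0$ and $1$ are nonzero integers. Two applications of (\ref{oneD}) or its symmetric form give
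\[
\int_U|B_{S;i,k}(\bm\theta^*)|^{-1/2}d\bm w\le16.
\]
The absolute row sums of $B$ are at most $1+q\bar h$, so $|B_S|\le(1+q\bar h)^n$. We bound the maximum in (\ref{Wdef}) by a sum of $O(n^22^n)$ terms and apply (\ref{multiD}). This gives, for every cell,
\begin{equation}
\int_U\int_{\rm cell}W^{1/2}\,d\bm\zeta\,d\bm w\le C_4^n.
\label{cellbound}
\end{equation}

\smallskip\noindent{\bf Step 2: Counting the equilibria.}
Put $u_i=\log x_i$, and regard $g_i$ as a function of $\bm\zeta$. Positive equilibria correspond bijectively to the solutions $(\bm u,\bm\zeta)$ of
\begin{equation}
\begin{aligned}
\log K_e&=u_{k(e)}-\zeta_e/h_e,\\
\log(\gamma_i/\delta_i)&=u_i-\log g_i+\log\sigma(\zeta_i),\\
\log(b_i/\delta_i)&=u_i+\log\sigma(-\zeta_i).
\end{aligned}
\label{Psi}
\end{equation}
For a gene without basal rate, the third equation and the term $\log\sigma(\zeta_i)$ are omitted. Write (\ref{Psi}) as $\bm y=\Psi(\bm u,\bm\zeta)$ in $\mathbb{R}^N$, where $N=n+M$.

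To compute the Jacobian determinant, replace the third line by the difference $\log(\gamma_i/b_i)=\zeta_i-\log g_i$. The derivative of the first line and this new line with respect to $\bm\zeta$ is triangular, with diagonal entries $-1/h_e$ and $1$. With these two lines held fixed, the second line equals $u_i-\log(g_i+b_i/\gamma_i)$, and its derivative with respect to $\bm u$ is $B$. Therefore
\begin{equation}
|\det\Psi'|=|\det B|/\Pi,\qquad\Pi=\textstyle\prod_eh_e.
\label{jac}
\end{equation}
For fixed $\bm w$, the vector $\bm y$ is uniform on a cube of side $2R$. For $\bm w\in U$, all these cubes lie in one cube $Y$ of side $2R+1$. The change of variables formula, applied on the open set where $\det\Psi'\ne0$, gives
\begin{equation}
\Phi(\bm w)\le\frac{(1+q\bar h)^n}{\Pi\,(2R)^N}\int_{\Psi^{-1}(Y)}W^{1/2}\,d\bm u\,d\bm\zeta.
\label{kac}
\end{equation}

\smallskip\noindent{\bf Step 3: The volume of the region.}
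Let $\mathcal{X}$ be the set of $(\bm u,\bm\zeta)$ such that $\Psi(\bm u,\bm\zeta')\in Y$ for some $\bm\zeta'$ in the cell of $\bm\zeta$. It contains $\Psi^{-1}(Y)$, and its slice at each $\bm u$ is a union of cells. By (\ref{cellbound}), the integral of $W^{1/2}$ over $U\times\mathcal{X}$ is at most $C_4^n\,\mathrm{vol}(\mathcal{X})$.

Moving $\bm\zeta$ within a cell changes each coordinate of $\Psi$ by at most $q+1$. So does replacing every $\log\sigma(\pm\zeta)$ by $\min\{\pm\zeta,0\}$. On an orthant, this replacement turns $\Psi$ into a linear map. Its matrix is the limit of $\Psi'$ as $\bm\theta\to\bm\theta^*$. By (\ref{jac}) and (\ref{cong}), its determinant has modulus at least $1/\Pi$. It maps the corresponding part of $\mathcal{X}$ into a cube of side $2R+4q+5$. Summing over the orthants gives
\[
\mathrm{vol}(\mathcal{X})\le2^M\,\Pi\,(2R+4q+5)^N.
\]
Now integrate (\ref{kac}) over $U$. Since $R\ge1$ and $N\le(q+2)n$, the result is at most $C_1^n$. $\hfill\Box$

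\subsection{Proof of Theorem~\ref{lower}}

Consider the all-pass circuit, and let $Q_1,Q_2,Q_3$ be the functions (\ref{Qdef}) of its modules. We call the genes other than timers, hubs and the diffuser {\it relays}.

\smallskip\noindent{\bf Step 1: Elimination of the fast genes.}
The relays form an acyclic graph, so their block of the Jacobian is triangular and Hurwitz. Once they are instantaneous, the block of the hubs is triangular. Since $m$ is even, its diagonal entries are $-(1+2G)$ times the hub rates. Once the hubs are also instantaneous, the diagonal entry of the diffuser in mode $\lambda$ is
\[
-\lambda-\delta_n\left(1+\Gamma/(1+2G)^3\right)<0,
\]
where $\Gamma=2^3\cdot2^{6m+8}\cdot2=(4G)^3$.

Put $\varepsilon=\delta_n/(\delta_n+\lambda)$. Making the diffuser instantaneous at fixed $\varepsilon$ sets its signal equal to $\varepsilon$ times its input. This leaves a matrix $A_\varepsilon$ for the timers. The case $\varepsilon=1$ is the reduction of $A$, and $\varepsilon=0$ is the reduction of $A_{\rm circ}$.

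For $\Re s\ge0$, the product in (\ref{Qdef}) has modulus at most one. Thus
\begin{equation}
\Re Q_l(s)\ge1,\qquad|Q_l(s)|<4G.
\label{Qbound}
\end{equation}
At such $s$, all signals are determined by that of the diffuser. Following it around the loop shows that $s$ is an eigenvalue of $A_\varepsilon$ exactly when
\begin{equation}
Q_1(s)Q_2(s)Q_3(s)=-\varepsilon\Gamma.
\label{loop}
\end{equation}
By (\ref{Qbound}), $A_0$ and $A_1$ are Hurwitz for all timer rates.

The function $\sum_l\arg Q_l(s)$ is continuous on $\Re s\ge0$ and vanishes on the positive real axis. Suppose that, for some $\omega$,
\begin{equation}
\arg Q_l(j\omega)>\pi/3\qquad(l=1,2,3).
\label{phase}
\end{equation}
Then this function exceeds $\pi$ somewhere in $\mathbb{C}_+$, and by connectedness it equals $\pi$ at some $s\in\mathbb{C}_+$. By (\ref{Qbound}), this $s$ solves (\ref{loop}) for some $\varepsilon\in(0,1)$.

Now take any compact set of perturbations on which (\ref{phase}) holds for some $\omega$. Apply Lemma~\ref{fast} to the diffuser, with $\varepsilon=1$ and with the unstable value of $\varepsilon$, and pass to a finite subcover. For a large nominal diffuser rate, the system of timers and diffuser has property (T) on the whole set. Apply the lemma next to the hubs and then to the relays. With sufficiently large nominal rates, chosen in this order, the full linear system has (T) on the set. By Lemma~\ref{power}, we can make $P$ at least the probability of this set.

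\smallskip\noindent{\bf Step 2: A sufficient condition for (\ref{phase}).}
Give all timers the nominal rate $1$. Their logarithmic rates $w_i$ are then independent and uniform on $[-R,R]$. Put $L=\log G\ge m$. We call a module {\it active at} $v\in\mathbb{R}$ if
\begin{itemize}
\item one of its timers has $w_i\in[v+L/3,\,v+2L/3]$,
\item all its other timers have $|w_i-v|\ge2L$, and
\item an odd number of its timers have $w_i<v$.
\end{itemize}
This is a closed condition. At $s=je^v$, the product in (\ref{Qdef}) is $\exp(-2j\sum_i\arctan e^{v-w_i})$. For an active module it equals $-e^{-2j\psi}$, where $\psi$ differs by at most $mG^{-2}\le G^{-1}$ from the arctangent of a number in $[G^{-2/3},G^{-1/3}]$. Since $G\ge1024$, we have $\frac12G^{-2/3}\le\psi\le\frac18$. Thus $Q=1+2G\sin\psi\,e^{j(\pi/2-\psi)}$, and
\begin{align*}
\Im(e^{-j\pi/3}Q)&=2G\sin\psi\,\sin(\pi/6-\psi)-\sqrt3/2\\
&\ge G^{1/3}/6-\sqrt3/2>0.
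\end{align*}
Hence (\ref{phase}) holds if all three modules are active at the same $v$.

\smallskip\noindent{\bf Step 3: The probability of a coincidence.}
Assume $R\ge8mL$. Consider the multiples $v$ of $4L$ in $[-R/2,R/2]$. Their number $N_0$ is at least $R/(8L)$. The intervals $(v-2L,v+2L)$ are disjoint and lie in $[-R,R]$. Put
\[
\rho=\frac{mL}{12R},\qquad\eta=\frac{2mL}{R}+\Big(\frac34\Big)^{m-2}\le\frac{13}{16}.
\]
A timer falls below and above the interval around $v$ with probabilities $x$ and $y$, where $x+y=1-2L/R$ and $|y-x|\le1/2$. A module is therefore active at $v$ with probability
\[
\rho\left[(x+y)^{m-1}-(y-x)^{m-1}\right]\ge\rho(1-\eta).
\]
For two points $v<v'$, let $x,y,z$ be the probabilities of falling below, between and above the two intervals. Activity at both points requires odd numbers of timers in the first two regions. Its probability is
\begin{align*}
\frac{m-1}{m}\rho^2\big[&(x+y+z)^{m-2}-(-x+y+z)^{m-2}\\
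&-(x-y+z)^{m-2}+(z-x-y)^{m-2}\big].
\end{align*}
Since $m$ is even and $|z-x-y|=|2L-v'|/R\le3/4$, this is at most $\rho^2(1+\eta)$.

Let $Z$ count the points at which all three modules are active. The modules are independent, so
\begin{align*}
\mathbb{E}Z&\ge N_0\rho^3(1-\eta)^3,\\
\mathbb{E}[Z(Z-1)]&\le N_0^2\rho^6(1+\eta)^3.
\end{align*}
Also $N_0\rho^3\ge m^3L^2/(24^3R^2)\ge m^5/(24^3R^2)$. The event $Z>0$ is compact. By Step 1 and the Cauchy--Schwarz inequality, there are nominal values with
\begin{equation}
P\ge\frac{(\mathbb{E}Z)^2}{\mathbb{E}Z^2}\ge\frac{(1-\eta)^6}{24^3R^2/m^5+(1+\eta)^3}.
\label{second}
\end{equation}

\smallskip\noindent{\bf Step 4: Choice of $m$.}
For (a), suppose first that $n\ge111$ and $R\ge R_0$, where $R_0$ is a large absolute constant. Let $m$ be the largest even integer with $24m+15\le n$ and $m\le R^{2/5}$. Then $m\ge4$ and $R\ge8mL$, and $m$ is at least a constant multiple of $\min\{n,R^{2/5}\}$. The claim follows from (\ref{second}). If $n<111$ or $R<R_0$, it follows from (\ref{ardP}) after decreasing $c$.

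For (b), fix $b>0$ and let $m$ be the smallest even integer with $m\ge bR^{2/5}$. As $R\to\infty$, the conditions $m\ge4$ and $R\ge8mL$ eventually hold, and $\eta\to0$. The right side of (\ref{second}) tends to $1/(1+24^3b^{-5})$, which exceeds $P_0$ for large $b$. $\hfill\Box$

\subsection{Proof of Proposition~\ref{fragile}}

At a positive equilibrium, (\ref{elast}) gives
\[
E=\begin{bmatrix}e_a&-e_r&0\\ e_a&0&-e_d\\ 0&-e_r&0\end{bmatrix},\qquad e_a,e_r,e_d\in(0,2).
\]
The permitted changes leave $\bar{\bm x}$ and $E$ fixed. Measure time so that $\delta_r=1$. Put $a_{11}=\delta_a(e_a-1)$ and $g=e_re_d<4$. Then $\nu(s)=s^2+\beta_1s+\beta_0$ with $\beta_1=1-a_{11}$, and
\begin{align*}
p_\lambda(s)&=(s+\Lambda)\nu(s)-g\delta_d(s-a_{11}),\\
H(\Lambda)&=\beta_1\nu(\Lambda)-g\delta_d(\Lambda+1).
\end{align*}
Suppose Definition~\ref{fm} holds. The coefficient $\beta_0+\beta_1\delta_d-g\delta_d$ of $s$ in $p_0$ is positive, so $\nu(\delta_d)>0$. The inequality $H(\delta_d)>0$ then forces $\beta_1>0$. With $y=g/\beta_1$,
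\begin{equation}
H(\Lambda)/\beta_1=\Lambda^2-(y\delta_d-\beta_1)\Lambda+\beta_0-y\delta_d.
\label{quad}
\end{equation}
This quadratic is positive at $\delta_d$. Since $s_*$ is not real, (\ref{Hdef}) shows that it is negative at some $\Lambda>\delta_d$.

Assume now that the instability survives all factors in $[1/\kappa,\kappa]$, where $\kappa=1.22$. The ratio $\delta_a/\delta_r$ varies by a factor $\kappa^4$, and $a_{11}<1$ at its largest value. At its smallest value, therefore, $\beta_1>1-\kappa^{-4}$ and $y<7.3$. Fix $\delta_a$ and $\delta_r$ there, and let $\delta_d$ range over $[\delta,\kappa^2\delta]$. Put $z=y-\beta_1/\delta$.

At $\delta_d=\delta$, the vertex of (\ref{quad}) lies to the right of $\delta$ and the minimum is negative. Thus $z>2$ and
\[
\beta_0-y\delta<z^2\delta^2/4.
\]
At $\delta_d=\kappa^2\delta$, the inequality $H(\delta_d)>0$ gives
\[
\beta_0-y\kappa^2\delta>(y-1)\kappa^4\delta^2-\beta_1\kappa^2\delta\ge(z-1)\kappa^4\delta^2.
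\]
Together these imply $\kappa^4<z^2/(4(z-1))$. The right side is increasing for $z>2$, and $z<7.3$, so it is less than $2.12$. This contradicts $1.22^4>2.2$. $\hfill\Box$

\end{document}
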